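# On local tests for the type of a degenerate critical point of a real polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Phạm showed that the type of an isolated real critical point of a polynomial $f$ in $n$ variables can be read off on a ball of faithful radius, which they compute by global elimination. We replace this by a local test. If the Milnor number $\mu$ of the point is finite, local minimality is decided by the Hessian and by the restrictions of $f$ to $n\mu$ explicit rational surfaces. This gives a deterministic algorithm whose number of arithmetic operations is polynomial in $\mu$ and the input size. A randomized version covers every critical point, isolated or not, that is not a non-strict extremum. For integer polynomials we also give an explicit radius that classifies all critical points and within which the topology of $\{f>0\}$ and $\{f<0\}$ does not change. The exponent of this radius is optimal within a factor $n$.

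## 1. Introduction

Let $f\in\mathbb R[X]=\mathbb R[X_1,\dots,X_n]$ have degree at most $d$, where $n,d\ge2$, and suppose that $f(\mathbf 0)=0$ and $\nabla f(\mathbf 0)=\mathbf 0$. We want to decide whether $\mathbf 0$ is a local minimizer, a local maximizer or a saddle point. The Hessian settles the question when it is nonsingular. In general the problem is solvable in polynomial time for cubics [1] and is NP-hard for quartics [15].

The behaviour of $f$ near $\mathbf 0$ is governed by the tangency variety $\Gamma=\{x\mid \nabla f(x)\in\mathbb Rx\}$; see [2, 16]. Guo and Phạm [10] made this effective for isolated real critical points. They call $R$ *faithful* if, in the ball of radius $R$, the origin is the only critical point, $\Gamma$ is connected, and $f$ has no other zero on $\Gamma$. They prove that the extrema of $f$ on such a ball determine the type, and they compute a faithful radius by elimination. The method was extended to isolated KKT points in [9]. Without any isolatedness assumption, the algorithm of Basu and Roy [4, Theorem 3] finds the signs that $f$ takes near $\mathbf 0$ in $d^{O(n)}$ arithmetic operations.

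These results leave two issues.

1. *The question is local, but the cost is global.* The algorithms above take no advantage of a critical point being only mildly degenerate. The usual measure of degeneracy is the Milnor number
$$\mu=\mu(f):=\dim_{\mathbb R}\mathbb R[[X]]/\langle\partial_1f,\dots,\partial_nf\rangle ,$$
which equals $1$ exactly when the Hessian is nonsingular. If $\mu<\infty$, the splitting lemma and finite determinacy reduce the problem to a polynomial of degree $\mu+1$ in $\kappa\le\log_2\mu$ variables, where $\kappa$ is the corank of the Hessian. Combined with [4], this costs a factor $\mu^{O(\kappa)}$, which is only quasi-polynomial. The loss is real: in general linear coordinates, $X_1^4+\dots+X_{\kappa-1}^4+X_\kappa^{2^\kappa}$ has $\mu<6^\kappa$, while the jet to be examined has $2^{\Omega(\kappa^2)}$ coefficients.

2. *A non-isolated critical point has no faithful radius.* For integer coefficients of $\tau$ bits, [4, Theorem 3] provides a substitute of bit size $\tau(d+n)^nO(d)^{3n+2}$. For strict extrema and even $d$, the bound of [11, Theorem 12] gives a radius in which the height of $f$ has exponent $-n2^{n-1}d^n$.

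For the first issue, we construct $n\mu$ rational *test surfaces*, parametrized by polynomials of degree less than $4\mu$, which decide local minimality (Theorem 3.5). As a result, **the type is determined by a number of arithmetic operations polynomial in $\mu$, $n$, $d$ and the cost of evaluating $f$** (Theorem 4.3). The algorithm is deterministic and needs no isolation radius, generic coordinates or decomposition of ideals. With random choices, $\mu$ can be replaced by a truncated Milnor number (Theorem 4.6). This covers all points treated in [10], and also all non-isolated saddle points.

For the second issue, let $f$ have integer coefficients whose absolute values sum to at most $L$. We show that
$$R=(3ndL)^{-n(d-1)^{n-1}}$$
classifies every critical point and distinguishes strict from non-strict extrema. Moreover, the sets $\{f>0\}$ and $\{f<0\}$ have a product structure within this radius (Theorems 5.2 and 5.4). For a radius with these properties, the exponent cannot be lowered below $(d-1)^{n-1}$ (Theorem 5.6).

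Section 2 fixes notation. Section 3 introduces the test surfaces, and Section 4 turns them into algorithms. Section 5 treats the radius, and Section 6 states what remains open.

## 2. Notation and preliminaries

Put $\mathfrak m=\langle X_1,\dots,X_n\rangle$ and $J(f)=\langle\partial_1f,\dots,\partial_nf\rangle$. The *truncated Milnor numbers* are
$$\mu_m(f):=\dim_{\mathbb R}\mathbb R[X]/(J(f)+\mathfrak m^m).$$
They are finite, nondecreasing in $m$, and at most $\mu(f)$. We write $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$, and $V=\{x\in\mathbb R^n\mid f(x)=0\}$.

Let $\Omega$ be the algebraically closed field of formal complex Puiseux series in $T$, with valuation $\operatorname{ord}$. The order of a vector is the least order of its entries, and $O(T^e)$ denotes an element of order at least $e$. A *real arc* is a vector of convergent real Puiseux series of positive order.

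We use three standard facts [3, 5]. A semi-algebraic set has finitely many connected components. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic function on $(0,\epsilon)$ is given near $0$ by a convergent Puiseux series.

It follows that each of the functions
$$\psi^-(r):=\min_{\|x\|_2=r}f(x),\qquad \psi^+(r):=\max_{\|x\|_2=r}f(x)$$
either vanishes for all small $r$ or is asymptotic to $cr^e$ with $c\ne0$ and $e\ge2$. The *growth order* $\alpha$ is the larger of the two exponents, with $\alpha=\infty$ if one of the functions vanishes. Thus $\alpha=\infty$ exactly when $\mathbf 0$ is a non-strict local extremum. The zeros of $f$ near such a point are critical points, so $\alpha<\infty$ at every isolated real critical point.

In Section 4, $f$ is given by a division-free straight-line program of length $\ell$. A list of $s$ monomials gives $\ell=O(sd)$. An *operation* is a field operation or a comparison in $\mathbb R$. We use the following results as black boxes.

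- **(B1)** A first-order sentence over $\mathbb R$ with a bounded number of variables and atoms, involving polynomials of degree at most $D\ge 2$, can be decided in $D^{O(1)}$ operations [3, Chapter 14].
- **(B2)** Let $I\subseteq\mathbb C\{X_1,\dots,X_n\}$ be an ideal. Suppose that germs $q_1,\dots,q_n$ satisfy $\operatorname{ord}q_i(\gamma)\ge\min_{p\in I}\operatorname{ord}p(\gamma)$ for every holomorphic curve germ $\gamma$ with $\gamma(0)=\mathbf 0$. Then $q_1\cdots q_n\in I$. This combines the valuative criterion for integral closure [13] with the Briançon–Skoda theorem [6].
- **(B3)** The resultant of $m+1$ forms of degree $e\ge1$ in $U_0,\dots,U_m$ is an integer polynomial in their coefficients, homogeneous of degree $(m+1)e^m$. It vanishes exactly when the forms have a common nonzero complex root, and $\operatorname{Res}(U_0^e,\dots,U_m^e)=1$ [8, Chapter 3].

The next estimate is known [19]. We include a proof by the eigenvalue argument of [17].

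**Lemma 2.1.** *If the forms in* (B3) *satisfy $\|G_i\|_1\le B$, then $|\operatorname{Res}(G_0,\dots,G_m)|\le B^{(m+1)e^m}$.*

*Proof.* The polynomial $\operatorname{Res}(\lambda U_0^e-G_0,\dots,\lambda U_m^e-G_m)$ is monic of degree $(m+1)e^m$ in $\lambda$. For each root $\lambda$ there is $u\ne0$ with $\lambda u_i^e=G_i(u)$ for all $i$. Taking $i$ with $|u_i|$ maximal gives $|\lambda|\le B$. Now evaluate the polynomial at $\lambda=0$. $\square$

## 3. Test surfaces and types of degenerate critical points

We parametrize the tangency variety by its Lagrange multiplier, that is, we consider the system
$$\nabla f(X)+TX=\mathbf 0.\tag{3.1}$$
In this parameter, a descending branch is needed only up to order three, however degenerate the critical point is. The identity for the derivative of $\psi^-$ in the next proof also appears in [16].

**Lemma 3.1.** *Suppose that $\nabla^2f(\mathbf 0)$ is positive semidefinite and that $\mathbf 0$ is not a local minimizer. Then* (3.1) *is solved by a real arc $\xi$ with the following property: every real arc $\eta=\xi+O(T^3)$ satisfies $f(\eta(t))<0$ for all small $t>0$.*

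*Proof.* We have $\psi^-(r)\sim-cr^e$ with $c>0$. Since the Hessian is positive semidefinite, $f(x)\ge-C\|x\|_2^3$ near $\mathbf 0$, and so $e\ge3$.

Choose a semi-algebraic curve $x(r)$ with $\|x(r)\|_2=r$ and $f(x(r))=\psi^-(r)$. By Lagrange's rule, $\nabla f(x(r))=-t(r)x(r)$ for a semi-algebraic function $t(r)$. For small $r$,
$$(\psi^-)'(r)=-t(r)\langle x(r),x'(r)\rangle=-t(r)\,r .$$
Hence $t(r)\sim ce\,r^{e-2}$. This function is increasing near $0$ and tends to $0$. Inverting it gives a real arc $\xi(t)=x(r(t))$ that solves (3.1), and
$$f(\xi(t))\sim-c't^{e/(e-2)},\qquad c'>0,\qquad e/(e-2)\le3 .$$
If $\eta=\xi+O(T^3)$, then $f(\eta(t))-f(\xi(t))=o(t^3)$, because $\nabla f(\mathbf 0)=\mathbf 0$. The claim follows. $\square$

For the rest of this section assume $\mu<\infty$, and put
$$\mathcal A:=\mathbb R[[X,T]]/\langle\partial_1f+TX_1,\dots,\partial_nf+TX_n\rangle .$$

**Lemma 3.2.** *The $\mathbb R[[T]]$-module $\mathcal A$ is free of rank $\mu$. Let $M_1,\dots,M_n$ be the matrices of multiplication by $X_1,\dots,X_n$ in a basis. Triangularize them simultaneously over $\Omega$, and let $\xi^{(j)}\in\Omega^n$ be the vector of their $j$-th diagonal entries. Then every real arc solving* (3.1) *is one of $\xi^{(1)},\dots,\xi^{(\mu)}$.*

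*Proof.* The quotient $\mathcal A/T\mathcal A$ has dimension $\mu$, so the complete ring $\mathcal A$ is a finite $\mathbb R[[T]]$-module. The $n$ equations together with $T$ form a system of parameters of the regular local ring $\mathbb R[[X,T]]$, and hence a regular sequence. So $T$ is not a zero divisor in $\mathcal A$, and $\mathcal A$ is free of rank $\mu$.

The matrices $M_i$ commute, so they can be triangularized simultaneously. Substituting an arc $\xi$ that solves (3.1) defines a nonzero $\mathbb R[[T]]$-linear map $\phi:\mathcal A\to\Omega$ with $\phi(X_ib)=\xi_i\phi(b)$. This is a common left eigenvector of the $M_i$, so its vector of eigenvalues $\xi$ occurs on the diagonal. $\square$

**Definition 3.3.** For $a\in\{1,\dots,n\mu\}$, let $u_a(x)=\sum_{i=1}^na^{i-1}x_i$. With $M_0$ the identity matrix, put
$$v_i(Z,T):=\operatorname{Tr}\bigl(M_i\operatorname{adj}(ZM_0-u_a(M_1,\dots,M_n))\bigr),\qquad 0\le i\le n .$$
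Let $w_i\in\mathbb R[Z,T]$ be obtained from $v_i$ by deleting all terms divisible by $T^{3\mu}$. The $a$-th ***test surface*** of $f$ is the rational map
$$\varphi_a:=(w_1/w_0,\dots,w_n/w_0).$$

Each $w_i$ has total degree less than $4\mu$. The $v_i$ are the trace polynomials familiar from the rational univariate representation [18]. That representation evaluates at the roots of an eliminant, which requires telling the solutions apart. The branches of (3.1) may coincide or have very high contact, so we evaluate slightly away from a root instead.

**Proposition 3.4.** *For every real arc $\xi$ solving* (3.1) *there are $a\in\{1,\dots,n\mu\}$ and $c\in\mathbb R$ such that $z=u_a(\xi)+cT^3$ satisfies*
$$w_0(z,T)\ne0\qquad\text{and}\qquad\varphi_a(z,T)=\xi+O(T^3).$$

*Proof.* If $\xi^{(j)}\ne\xi$, the leading coefficient of $\xi-\xi^{(j)}$ is a nonzero vector in $\mathbb C^n$, and $u_a$ vanishes on it for at most $n-1$ values of $a$. So we can choose $a$ such that $\delta_j:=u_a(\xi-\xi^{(j)})$ satisfies
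$$\operatorname{ord}\delta_j=\operatorname{ord}(\xi-\xi^{(j)})\quad\text{for all }j.\tag{3.2}$$

The set $S=\{j\mid\operatorname{ord}\delta_j\ge3\}$ is nonempty by Lemma 3.2. For $j\in S$, let $c_j$ be the coefficient of $T^3$ in $\delta_j$. Take $c$ so large that $c+c_j\neq 0$ for all $j\in S$ and $\sum_{j\in S}(c+c_j)^{-1}\ne0$. The series $z_j:=z-u_a(\xi^{(j)})=\delta_j+cT^3$ then satisfy
$$\operatorname{ord}z_j=\min\{3,\operatorname{ord}\delta_j\},\qquad \operatorname{ord}\sum_{j=1}^\mu z_j^{-1}=-3.\tag{3.3}$$

Computing the traces in triangular form gives
$$v_0(z,T)=\Bigl(\prod_jz_j\Bigr)\sum_j\frac1{z_j},\qquad v_i(z,T)=\Bigl(\prod_jz_j\Bigr)\sum_j\frac{\xi_i^{(j)}}{z_j}\quad(i\ge1).$$
Thus $\operatorname{ord}v_0(z,T)\le3\mu-3$, and
$$\frac{v_i(z,T)}{v_0(z,T)}-\xi_i=\Bigl(\sum_j\frac{\xi_i^{(j)}-\xi_i}{z_j}\Bigr)\Big/\Bigl(\sum_j\frac1{z_j}\Bigr).$$
By (3.2) and (3.3), each term of the numerator has nonnegative order, while the denominator has order $-3$. So this difference is $O(T^3)$.

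Finally, $\operatorname{ord}z>0$ implies $w_i(z,T)-v_i(z,T)=O(T^{3\mu})=v_0(z,T)\,O(T^3)$ for $0\le i\le n$. Therefore $w_0(z,T)\ne0$ and
$$\frac{w_i(z,T)}{w_0(z,T)}=\frac{\xi_i+O(T^3)}{1+O(T^3)}=\xi_i+O(T^3).\qquad\square$$

We say that $f$ *descends on* $\varphi_a$ if
$$\forall\varepsilon>0\ \ \exists(z,t)\in\mathbb R^2:\quad w_0(z,t)\ne0,\quad\|\varphi_a(z,t)\|_2^2<\varepsilon,\quad f(\varphi_a(z,t))<0.\tag{3.4}$$
This sentence has three variables, whatever $n$ is.

**Theorem 3.5.** *Suppose $\mu<\infty$. Then $\mathbf 0$ is a local minimizer of $f$ if and only if $\nabla^2f(\mathbf 0)$ is positive semidefinite and $f$ descends on none of $\varphi_1,\dots,\varphi_{n\mu}$.*

*Proof.* Both conditions are clearly necessary. Suppose that the Hessian is positive semidefinite and $\mathbf 0$ is not a local minimizer. Take $\xi$ from Lemma 3.1, and $a,z$ from Proposition 3.4. Since $z$ is a convergent real Puiseux series and the $w_i$ are real polynomials, $\eta=\varphi_a(z,T)=\xi+O(T^3)$ is a real arc. By Lemma 3.1, $f(\eta(t))<0$ for small $t>0$. Hence (3.4) holds. $\square$

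Applying the theorem to $f$ and to $-f$ gives the type of $\mathbf 0$.

**Example 3.6.** For $f=X_1^2+X_2^3$ we have $\mu=2$, and the solutions of (3.1) are $(0,0)$ and $(0,-T/3)$. For $a=1$ we get $w_0=2Z+T/3$, $w_1=0$ and $w_2=-TZ/3$. So $\varphi_1(z,t)=(0,-tz/(6z+t))$, and $f$ descends on $\varphi_1$ along $z=-t/3$.

## 4. Computational aspects of test surfaces

### 4.1. Local algebras

The matrices $M_i$ must be found without listing all monomials up to a given degree, since there are too many. The following lemma is the dual form of Mourrain's integration method [14], which he also applied to the real branches of complete intersection curves. A finite-dimensional quotient of a polynomial ring is *represented* by the matrices of multiplication by the variables, together with the coordinates of $1$.

**Lemma 4.1.** *Let $I=\langle g_1,\dots,g_s\rangle\subseteq\mathfrak m$, where the $g_i$ are given by a straight-line program of length $\ell$. Put $B_m=\mathbb R[X]/(I+\mathfrak m^m)$, so that $B_1=\mathbb R$.*

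1. *A representation of $B_{m+1}$ can be computed from one of $B_m$ in a number of operations polynomial in $n$, $s$, $\ell$ and $\dim B_m$.*
2. *If $\dim B_{m+1}=\dim B_m$, then $B_m=\mathbb R[[X]]/I\,\mathbb R[[X]]$.*

*Proof.* Put $I_m=I+\mathfrak m^m$. The relations among the generators $X_1,\dots,X_n$ of $\mathfrak m$ are generated by the Koszul relations. Hence
$$\mathfrak m/\mathfrak mI_m=\mathfrak m\otimes_{\mathbb R[X]}B_m=B_m^{\,n}\big/\operatorname{span}\{X_ib\,e_j-X_jb\,e_i\},$$
where $b$ runs through a basis of $B_m$ and the standard generator $e_i$ corresponds to $X_i$. On
$$C:=\mathbb R[X]/\mathfrak mI_m=\mathbb R\oplus\mathfrak m/\mathfrak mI_m,$$
the variable $X_i$ acts by $(c,v)\mapsto(0,ce_i+X_iv)$. So linear algebra gives a representation of $C$, and $\dim C\le1+n\dim B_m$.

Running the program on the multiplication matrices of $C$ and applying the results to $1$ gives the classes of the $g_i$. These classes span the image of $I$ in $C$, because $\mathfrak mI\subseteq\mathfrak mI_m$. Since $I+\mathfrak mI_m=I_{m+1}$, the quotient of $C$ by their span is $B_{m+1}$. This proves (1). Statement (2) is Nakayama's lemma. $\square$

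In particular, a local algebra of finite dimension $D$ is obtained in at most $D$ steps.

### 4.2. Finite Milnor number

> **Algorithm 4.2.** LocalMin$(f)$
>
> Input: a polynomial $f$ with a critical point at $\mathbf 0$, $f(\mathbf 0)=0$ and $\mu(f)<\infty$.
>
> Output: whether $\mathbf 0$ is a local minimizer.
>
> 1. If $\nabla^2f(\mathbf 0)$ is not positive semidefinite, return "no".
> 2. Use Lemma 4.1 to compute $\mu$, and then a representation of $\mathcal A/T^{3\mu}\mathcal A$.
> 3. Compute $M_1,\dots,M_n$ modulo $T^{3\mu}$, and then $\varphi_1,\dots,\varphi_{n\mu}$.
> 4. Return "no" if (3.4) holds for some $a$. Otherwise return "yes".

**Theorem 4.3.** *Algorithm 4.2 is correct and uses $(nd\ell\mu)^{O(1)}$ operations. Hence the type of a critical point with finite Milnor number can be determined deterministically within this bound.*

*Proof.* Correctness is Theorem 3.5. The first and second partial derivatives of $f$ are computed by a program of length $O(n^2\ell)$. Step 1 is then symmetric Gaussian elimination.

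The algebras in Step 2 have dimensions $\mu$ and $3\mu^2$. So this step has polynomial cost by Lemma 4.1, applied in $n$ and in $n+1$ variables.

For Step 3, choose a basis $b_1,\dots,b_\mu$ of a complement to the image of $T$ in $\mathcal A/T^{3\mu}\mathcal A$. By Lemma 3.2 and Nakayama's lemma, it lifts to an $\mathbb R[[T]]$-basis of $\mathcal A$. Hence the elements $T^eb_j$ with $e<3\mu$ form an $\mathbb R$-basis of the quotient. Expanding $X_ib_j$ in this basis gives $M_i$ modulo $T^{3\mu}$. The adjugates are computed by the Faddeev–LeVerrier recursion over $\mathbb R[T]/\langle T^{3\mu}\rangle$, which divides only by integers.

For Step 4, let $f_j$ be the homogeneous parts of $f$, and put
$$\widehat f:=w_0^{2d}f(\varphi_a)=\sum_{j\le d}w_0^{2d-j}f_j(w_1,\dots,w_n).$$
This is a bivariate polynomial of degree at most $8d\mu$. The values $f_j(x)$ at any point $x$ are found by interpolating $s\mapsto f(sx)$. So $\widehat f$ can be evaluated on a grid and interpolated at polynomial cost. The conditions in (3.4) are equivalent to
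$$w_1^2+\dots+w_n^2<\varepsilon w_0^2,\qquad\widehat f<0,$$
and (B1) applies to each of the $n\mu$ sentences.

The type is obtained by running the algorithm on $f$ and on $-f$. $\square$

### 4.3. Infinite Milnor number

An isolated real critical point can have $\mu=\infty$, as $(X_1^2+X_2^2)^2$ shows. For an even integer $N\ge4$ and $c\in\mathbb R^n$, put
$$f_{N,c}:=f+\sum_{i=1}^nc_iX_i^N .$$
The next lemma bounds the Milnor number of this perturbation in terms of $f$ alone. Its first step is a case of Teissier's generic integral dependence principle [20].

**Lemma 4.4.** *There is a nonzero real polynomial $D$ of degree at most $2^{nN+n}$ such that $\mu(f_{N,c})\le\mu_{nN}(f)$ whenever $D(c)\ne0$.*

*Proof.* First let $c_1,\dots,c_n$ be algebraically independent over the field $K$ generated by the coefficients of $f$, and write $F=f_{N,c}$. Let $\gamma(s)$ be a holomorphic curve germ with $\gamma(0)=\mathbf 0$, and put $o=\min_j\operatorname{ord}\partial_jF(\gamma)$. Differentiating $F(\gamma)$ in $s$ shows that $\operatorname{ord}F(\gamma)\ge o$.

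Fix $i$. Extend the derivation $\partial/\partial c_i$ of $K(c)$ to a derivation $\delta$ of $\mathbb C$, and let $\delta$ act on $\mathbb C[[s]]$ coefficientwise. It does not lower orders, and
$$\gamma_i^N=\delta\bigl(F(\gamma)\bigr)-\sum_j\partial_jF(\gamma)\,\delta\gamma_j .$$
Hence $\operatorname{ord}\gamma_i^N\ge o$ for all $i$, so every monomial of degree $N$ has order at least $o$ along $\gamma$. By (B2), $\mathfrak m^{nN}\subseteq J(F)\,\mathbb C\{X\}$.

Now let $c$ vary. The number $\mu_m(f_{N,c})$ is the codimension, in $\mathbb R[X]/\mathfrak m^m$, of the span of the monomial multiples of the partial derivatives. So it is the corank of a matrix whose entries are affine in $c$, with coefficients in $K$. Its least value $\nu_m$ is attained at algebraically independent $c$. For $m=nN$, the previous paragraph gives $\nu_{m+1}=\nu_m$, and taking $c=0$ gives $\nu_m\le\mu_m(f)$.

Let $D$ be a minor of the matrix for $m+1$ that is not identically zero and has the largest possible size. Its degree is at most $\binom{m+n}{n}\le2^{nN+n}$. If $D(c)\ne0$, then
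$$\nu_m\le\mu_m(f_{N,c})\le\mu_{m+1}(f_{N,c})=\nu_{m+1}=\nu_m .$$
Lemma 4.1(2) now gives $\mu(f_{N,c})=\nu_m\le\mu_{nN}(f)$. $\square$

> **Algorithm 4.5.** GeneralLocalMin$(f)$
>
> Input: a polynomial $f$ with a critical point at $\mathbf 0$, $f(\mathbf 0)=0$ and $\alpha<\infty$. The value of $\alpha$ is not needed.
>
> Output: whether $\mathbf 0$ is a local minimizer.
>
> For $N=4,6,8,\dots$ do the following.
>
> 1. Compute $\mu_{nN}(f)$.
> 2. Draw $c$ uniformly from $\{1,\dots,2^{nN+n+2}\}^n$ until $\mu(f_{N,c})$ and $\mu(f_{N,-c})$ are both at most $\mu_{nN}(f)$.
> 3. If LocalMin$(f_{N,-c})$ is "yes", return "yes". If LocalMin$(f_{N,c})$ is "no", return "no".

**Theorem 4.6.** *Suppose that $\mathbf 0$ is a saddle point or a strict local extremum, and put $\mu^*=\mu_{\lfloor n(\alpha+2)\rfloor}(f)\le\mu$. Algorithm 4.5 never gives a wrong answer, and its expected number of operations is $(nd\ell\alpha\mu^*)^{O(1)}$. The same bound holds for determining the type of $\mathbf 0$.*

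*Proof.* Since $f_{N,-c}\le f\le f_{N,c}$, with equality at $\mathbf 0$, every answer is correct.

Let $N>\alpha$. Then the perturbation is $o(|\psi^-(r)|)$ on the sphere of radius $r$. If $\psi^->0$ near $0$, the origin is therefore a local minimizer of $f_{N,-c}$. If $\psi^-<0$ near $0$, it is not a local minimizer of $f_{N,c}$. So the algorithm stops at some $N\le\alpha+2$.

By Lemma 4.4 and the Schwartz–Zippel lemma applied to $D(c)D(-c)$, each draw succeeds with probability at least $1/2$. A draw is checked by iterating Lemma 4.1 until the dimension stabilizes or exceeds $\mu_{nN}(f)\le\mu^*$. This and Step 1 have polynomial cost, and so does Step 3 by Theorem 4.3. Finally, $-f$ has the same $\alpha$ and $\mu^*$ as $f$. $\square$

## 5. Certificates of types of arbitrary critical points

No finite jet can certify a non-strict extremum, since a term of arbitrarily high degree can destroy it. To include such points, we return to the approach of [10] and work with a radius. Nothing is assumed about the critical point in this section.

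### 5.1. Stable radius

Let $\Sigma=\{u\in\mathbb R^n\mid\|u\|_\infty=1\}$ and $\mathsf C_{a,b}=\{x\mid a\le\|x\|_\infty\le b\}$.

**Definition 5.1.** A number $R>0$ is a ***stable radius*** of $\mathbf 0$ if the following hold whenever $0<a<b<R$.

1. There is a homeomorphism $\Phi:[a,b]\times(a\Sigma\setminus V)\to\mathsf C_{a,b}\setminus V$ with $\Phi(a,x)=x$ and $\|\Phi(t,x)\|_\infty=t$.
2. Every connected component of $V\cap\mathsf C_{a,b}$ meets both $a\Sigma$ and $b\Sigma$.

**Theorem 5.2.** *Let $R$ be a stable radius. Let $\mathsf B\subset(-R,R)^n$ be a compact neighbourhood of $\mathbf 0$, for instance a Euclidean ball of radius less than $R$. Denote by $f^-$ and $f^+$ the minimum and maximum of $f$ on $\partial\mathsf B$. Then:*

1. *$\mathbf 0$ is a local minimizer if and only if $f^-\ge0$, and a strict one if and only if $f^->0$;*
2. *$\mathbf 0$ is a local maximizer if and only if $f^+\le0$, and a strict one if and only if $f^+<0$;*
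3. *$\mathbf 0$ is a saddle point if and only if $f^-<0<f^+$.*

*Moreover, a local extremum at $\mathbf 0$ is a global extremum on $(-R,R)^n$.*

*Proof.* Let $0<a<\|x\|_\infty<b<R$. By Definition 5.1, $x$ lies in a connected set that meets $a\Sigma$ and $b\Sigma$ and on which the sign of $f$ (positive, zero or negative) is constant. If $a$ is small and $b$ is close to $R$, this set meets $\partial\mathsf B$. So every sign taken on $(-R,R)^n\setminus\{\mathbf 0\}$ is taken on $\partial\mathsf B$ and in every punctured neighbourhood of $\mathbf 0$. All the assertions follow. $\square$

### 5.2. An explicit stable radius

We use a deformation in the style of Canny's generalized characteristic polynomial [7]; see also [11]. Put
$$g(U)=n+1+\sum_{i=1}^nU_i^d,\qquad h(t,u)=\frac{f(tu)}{g(u)} .$$
Note that $g\ge1$ on $\Sigma$.

A face $\sigma$ of $\Sigma$ is obtained by fixing some coordinates to $\pm1$ and leaving $m\le n-1$ of them free. Restrict $f(TU)-Zg(U)$ to $\sigma$, and homogenize it to degree $d$ in the free variables using a new variable $U_0$. Let $\Delta_\sigma(Z,T)$ be the resultant of the $m+1$ partial derivatives of this form.

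The homogenized restriction of $g$ is a diagonal form with positive coefficients. So the coefficient of $Z^{(m+1)(d-1)^m}$ in $\Delta_\sigma$ is nonzero, by (B3). We can therefore write
$$\Delta_\sigma=Z^{e_\sigma}\widetilde\Delta_\sigma,\qquad P_\sigma(T):=\widetilde\Delta_\sigma(0,T)\not\equiv0 .$$

**Proposition 5.3.** *If no $P_\sigma$ has a root in $(0,R)$, then $R$ is a stable radius.*

*Proof.* Fix $0<a<b<R$, and identify $\mathsf C_{a,b}$ with $[a,b]\times\Sigma$ by $x=tu$. Choose $\delta>0$ such that no $\widetilde\Delta_\sigma$ vanishes on $[-\delta,\delta]\times[a,b]$. Put
$$W(t,u)=\sum_i(1-u_i^2)(\partial_{u_i}h)^2 .$$
Suppose $W(t,u)=0$, and let $\sigma$ be the smallest face containing $u$. For $z=h(t,u)$, the polynomial $f(tU)-zg(U)$ vanishes at $u$ together with its derivatives in the free variables. Euler's identity then gives $\Delta_\sigma(z,t)=0$. Hence $W>0$ wherever $0<|h|\le\delta$.

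Let $\theta$ be a smooth function with compact support in $(-\delta,\delta)$ that equals $1$ on $[-\delta/3,\delta/3]$. On $\{h\ne0\}$ consider the smooth system
$$\frac{du_i}{dt}=-\theta(h)\,\partial_th\,\frac{(1-u_i^2)\,\partial_{u_i}h}{W},\qquad 1\le i\le n,$$
whose right-hand side is read as $0$ where $\theta(h)=0$. The hyperplanes $u_i=\pm1$ are invariant, so trajectories stay in $\Sigma$. Along a trajectory, $dh/dt=(1-\theta(h))\partial_th$. Thus $h$ is constant on each trajectory that meets $\{|h|<\delta/3\}$. Every trajectory therefore stays in a compact subset of $\{h\ne0\}$ and is defined on all of $[a,b]$. The flow gives condition (1).

Suppose that a component $Y$ of $\{h=0\}$ misses one of the levels $t=a$, $t=b$. Take a relatively open neighbourhood $O$ of $Y$ whose closure misses this level and the other components. Then $|h|\ge\epsilon$ on $\partial O$ for some $\epsilon>0$. Since $[a,b]\times\Sigma$ is connected, $Y$ is not open. So $O$ contains a point with $0<|h|<\min\{\epsilon,\delta/3\}$. Its trajectory reaches both levels but cannot cross $\partial O$. This contradiction proves condition (2). $\square$

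**Theorem 5.4.** *If $f\in\mathbb Z[X]$ has degree at most $d$ and $\|f\|_1\le L$ with $L\ge1$, then*
$$R=(3ndL)^{-n(d-1)^{n-1}}$$
*is a stable radius of $\mathbf 0$.*

*Proof.* For complex $z,t$ with $|z|=|t|=1$, each of the forms defining $\Delta_\sigma(z,t)$ has $\|\cdot\|_1$-norm at most $d(L+2n+1)\le3ndL$. Lemma 2.1 gives $|\widetilde\Delta_\sigma(z,t)|\le1/R$. By the maximum principle in $z$, we have $|P_\sigma|\le1/R$ on the unit circle.

Write $P_\sigma=T^jP$, where $P(0)$ is a nonzero integer. By Jensen's formula, every root $t$ of $P$ in the unit disc satisfies $1\le|P(0)|\le|t|/R$. So $P_\sigma$ has no root in $(0,R)$, and Proposition 5.3 applies. $\square$

### 5.3. On the sharpness of the exponent

**Lemma 5.5.** *Let $p\in V$ satisfy $p_j=r>|p_i|$ for all $i\ne j$. Suppose that $\partial_jf(p)\ne0$ and that $p$ is a nondegenerate critical point of $f$ restricted to $\{x_j=r\}$. Then no stable radius exceeds $r$.*

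*Proof.* Replacing $f$ by $-f$ if necessary, assume $\partial_jf(p)>0$. By the Morse lemma with a parameter, there are coordinates $(t,y,w)$ on a neighbourhood $O$ of $p$, with $t=x_j=\|x\|_\infty$ and $y\in\mathbb R^q$, in which
$$f=c(t)+|y|^2-|w|^2,\qquad c(r)=0<c'(r).$$
Take $\epsilon>0$ such that $O$ contains $\{|t-r|,|y|,|w|\le\epsilon\}$. Then take $a<r<b$ within $\epsilon$ of $r$ such that $c(a)<0<c(b)$ and $|c|<\epsilon^2$ on $[a,b]$. Put
$$G=\mathsf C_{a,b}\cap\{f>0\},\qquad G_a=G\cap a\Sigma,\qquad Y=G\cap O\cap\{y=0\}.$$
The set $Y$ misses $G_a$. It is closed in $G$, being the intersection of $G$ with the compact set $\{a\le t\le b,\ y=0,\ |w|\le\epsilon\}$.

The $q$-disc
$$\{t=b,\ |y|\le\epsilon,\ w=0\}\cup\{a\le t\le b,\ |y|=\epsilon,\ w=0\}$$
lies in $G$ and has its boundary in $G_a$. Its class is sent to a generator by
$$H_q(G,G_a)\to H_q(G,G\setminus Y)\cong H_q\bigl(G\cap O,(G\cap O)\setminus Y\bigr)\xrightarrow{\ y\ }H_q(\mathbb R^q,\mathbb R^q\setminus\{0\}),$$
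where the isomorphism is excision. So $G_a$ is not a deformation retract of $G$, and condition (1) of Definition 5.1 fails for $a,b$. Since $b$ can be taken arbitrarily close to $r$, the lemma follows. $\square$

Let $d\ge3$ and $k=d-1$. With the convention $X_{n+1}=1$, put $Q_0=X_1^d$ and $Q_j=X_j^kX_{j+1}$ for $1\le j\le n$. The monomials $Q_1,\dots,Q_n$ are those of a classical chain singularity [12]. For an integer $H>d$ define
$$f_H:=\sum_{n-j\text{ even}}Q_j-H\sum_{n-j\text{ odd}}Q_j .$$

**Theorem 5.6.** *The origin is an isolated critical point of $f_H$. With $\rho=(H/d)^{-(d-1)^{n-1}}$, every stable radius is at most $\rho$, and every faithful radius is less than $\sqrt n\,\rho$.*

*Proof.* Let $s_j(x)$ be the value of the $j$-th term of $f_H$, including its coefficient. Then
$$x_1\partial_1f_H=ds_0+ks_1,\qquad x_i\partial_if_H=s_{i-1}+ks_i\quad(2\le i\le n).\tag{5.1}$$

*Step 1: points with prescribed terms.* Let $\nu=(\nu_0,\dots,\nu_n)$ satisfy $(-1)^{n-j}\nu_j>0$ and $1/d\le|\nu_j/\nu_{j-1}|\le d$. For $x$ with positive coordinates, write $\log(x_{i+1}/x_i)=(-1)^{n-i}l_i$ and $l_0=0$. We have
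$$\frac{Q_1}{Q_0}=\frac{x_2}{x_1},\qquad\frac{Q_i}{Q_{i-1}}=\Bigl(\frac{x_i}{x_{i-1}}\Bigr)^k\frac{x_{i+1}}{x_i}\quad(i\ge2).$$
So $s(x)$ is proportional to $\nu$ if and only if
$$l_i=kl_{i-1}+\log H_i\quad(1\le i\le n),\qquad H_i:=H\,|\nu_i/\nu_{i-1}|^{(-1)^{n-i}}\ge H/d>1 .$$
This determines a unique positive point $p(\nu)$, and $0<l_1<\dots<l_n$. Its coordinates satisfy
$$-\log p_i=l_n-l_{n-1}+\dots+(-1)^{n-i}l_i .$$
Hence $p_{n-1}$ is strictly larger than the other coordinates, and
$$-\log p_{n-1}=(k-1)l_{n-1}+\log H_n\ge k^{n-1}\log(H/d).$$
Thus $\|p(\nu)\|_\infty=p_{n-1}\le\rho$. The same formulas show that the linear map $\log x\mapsto(\log(Q_i/Q_{i-1}))_i$ is invertible. So the exponent vectors $\beta_0,\dots,\beta_n$ of $Q_0,\dots,Q_n$ are affinely independent.

*Step 2: critical points.* For $i\ge2$, the equation $\partial_if_H=0$ says that $x_{i-1}^k$ is a fixed nonzero multiple of $x_i^{k-1}x_{i+1}$. So $x_i=0$ implies $x_{i-1}=0$, and $x_{i-1}=0$ implies $x_ix_{i+1}=0$. Therefore the only critical point with a zero coordinate is $\mathbf 0$.

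The right-hand sides of (5.1) all vanish exactly when $s$ is proportional to
$$\lambda=\bigl((-k)^n/d,\ (-k)^{n-1},\dots,-k,\ 1\bigr).$$
Hence $p(\lambda)$ is a critical point, and every nonzero critical point has coordinates with the same absolute values. So $\mathbf 0$ is isolated. A ball of faithful radius cannot contain $p(\lambda)$, which proves the bound on faithful radii.

*Step 3: a tangency with a face.* By induction, $\lambda_0+\dots+\lambda_j=(-k)^{n-j}/d$. Let $\nu$ be obtained from $\lambda$ by multiplying the last two entries by $k^2/(k^2-1)\in(1,4/3]$. Then $\nu$ satisfies the assumptions of Step 1, and
$$\sum_j\nu_j=\frac{k^2}{d}+\frac{k^2(1-k)}{k^2-1}=0 .$$
At $p=p(\nu)$ we thus have $f_H(p)=0$. By (5.1), $\partial_if_H(p)=0$ for $i\ne n-1$, while $\partial_{n-1}f_H(p)\ne0$.

It remains to check nondegeneracy. Let $\beta_j'$ be $\beta_j$ with its $(n-1)$-th entry deleted. These $n+1$ points affinely span $\mathbb R^{n-1}$, so their affine relations form a line. By the previous paragraph, this line is spanned by $s=s(p)$. In logarithmic coordinates, the Hessian of $f_H$ restricted to $\{x_{n-1}=p_{n-1}\}$ is $\sum_js_j\beta_j'\beta_j'^{\,T}$.

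If $\zeta$ lies in its kernel, then $(s_j\langle\beta_j',\zeta\rangle)_j$ is also an affine relation. All $s_j$ are nonzero, so $\langle\beta_j',\zeta\rangle$ does not depend on $j$, and therefore $\zeta=0$. Lemma 5.5 now gives the bound on stable radii. $\square$

Since $\|f_H\|_1\le(n+1)H$, no bound of the form $c(n,d)L^{-E}$ with $E<(d-1)^{n-1}$ is always a stable radius, or always a faithful radius of an isolated critical point. So the exponent in Theorem 5.4 is optimal within a factor $n$, for all $n\ge2$ and $d\ge3$.

**Example 5.7.** For $n=2$ and $d=3$ we have $f_H=X_1^3-HX_1^2X_2+X_2^2$. On the side $x_1=r$ of the square, the discriminant in $X_2$ is $H^2r^4-4r^3$. A new negative region appears at $r=4/H^2$, in agreement with the exponent $(d-1)^{n-1}=2$.

## 6. Conclusions

The type of a critical point with finite Milnor number is determined by the Hessian and by polynomially many problems in two variables. These are constructed from the local algebra of the tangency equations. The resulting test uses a number of operations polynomial in the Milnor number and the input size, and a randomized version applies to all saddle points and strict extrema. An explicit stable radius covers every critical point of an integer polynomial.

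Two limitations remain. Theorems 4.3 and 4.6 count arithmetic operations, and no polynomial bound on bit complexity is proved here. Theorem 5.6 concerns stable and faithful radii: it leaves a factor $n$ open, and it does not exclude a larger radius for which only the conclusion of Theorem 5.2 holds.
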